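# Equilibrium Selection by Regret Minimization in Repeated Games: The Shorter Memory Wins

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Ozdaglar, Yu and Zhang (2026) introduced *Repeated Policy Regret* (`RP-Regret`) as a route to better equilibria of repeated games, and raised the question of provable equilibrium selection in games with special payoffs. We prove selection in generic two-player games, with no assumption on the learning algorithms beyond slow variation and sublinear `RP-Regret`. The players use noisy strategies with memories $M_1\le M_2$, and each occasionally experiments with a random strategy. For large $M_1$, the set of long-run payoffs has a threshold at $\log M_2=\Theta(M_1)$. Below it, every feasible and individually rational payoff occurs. Above it, the set shrinks to one Pareto-efficient point: the individually rational payoff that is best for the player with the *shorter* memory. In Stag-Hunt this point is the payoff-dominant equilibrium. We also show that separated memories force the global optimum in team games with any number of players, and that one bandit algorithm, run by both players, approaches the Pareto frontier of generic two-player games.

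## 1 Introduction

A repeated game usually has many equilibria, and some are much better than others. External regret does little to choose among them. Players who minimize it defect in the Prisoner's Dilemma, and they can stay forever at the inefficient equilibrium of Stag-Hunt.

Liu et al. (2026) proposed `RP-Regret`, which lets the opponents' strategies react to a deviation. They showed that mutual tit-for-tat has sublinear `RP-Regret`, and they observed in simulations that minimizing a linearized version favors the efficient equilibrium of Stag-Hunt. Thus good outcomes are *compatible* with low `RP-Regret`. Their conclusion leaves open whether such outcomes can be proved to be *selected*, even for particular payoff structures.

Existing selection results do not settle this. Some analyze one specific learning rule (Marden et al., 2014; Jindani, 2022; Wang and Wu, 2026). Others assume that the players already use equilibrium or dominant strategies (Aumann and Sorin, 1989; Gilboa and Samet, 1989; Celentani et al., 1996). For broad classes of learning rules, the known result is a folk theorem, which gives no selection (Ashkenazi-Golan et al., 2024). To our knowledge, a unique efficient outcome in general games has not previously been derived from the players' regret guarantees. Appendix A discusses this literature and the ideas we borrow from it.

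**Our Contributions.** We use the bounded-memory strategies under which Liu et al. study equilibria, and we add rare random experiments.

1. If no memory is exponentially longer than another, sublinear `RP-Regret` is compatible with every feasible and strictly individually rational payoff, even with experiments (Theorem 3.3).
2. With two players and an exponential memory gap, *every* pair of slowly varying no-regret learners gives the shorter-memory player approximately its best individually rational payoff (Theorem 4.1). The two results locate the threshold up to the constant in the exponent.
3. With a common utility and any number of players, separated memories force the global optimum (Theorem 4.5).
4. Exp3 meets our hypotheses. This gives one rule whose self-play is approximately Pareto efficient in generic two-player games (Section 5).

**Challenges & Our Techniques.** A regret bound is an inequality between averages. A learner with negative regret in ordinary rounds can therefore ignore its opponent's rare experiments, and the usual reputation argument fails. Whether this slack is available depends on the memories.

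Below the threshold, the players can create slack by applying a shared random function to the recent history. A moment argument shows that no comparator of subexponential memory can predict this function, even after playing forever.

Above the threshold, player 2 has one comparator that is nearly optimal against every strategy of player 1. Its regret is then, up to a small error, an average of *nonnegative* terms. So its strategies must answer even rare experiments well, and player 1's regret bound turns these answers into payoff.

**Motivating Examples.** We use the two games of Liu et al. Here $\gamma$ is the action noise and $\varepsilon$ is the rate of experiments.

**Example 1.1 (Stag-Hunt).** Two stag hunters receive $1$ each and two hare hunters $0.5$ each. A lone stag hunter receives $0.1$ while the other player receives $0.8$. Hare is risk dominant, so it is selected by the dynamics of Kandori et al. (1993) and Young (1993). Theorem 4.1 gives the opposite selection. For any $M_1$, even $M_1=0$, and all large $M_2$, both players hunt stag in all but an $O(\gamma+\varepsilon)$ fraction of rounds.

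**Example 1.2 (Prisoner's Dilemma).** Mutual cooperation pays $0.6$, mutual defection pays $0.2$, and a lone defector receives $1$ against $0$. As $\gamma\to0$, the selected payoff tends to $(13/15,\,1/5)$. Player 2 always cooperates, and player 1 cooperates a third of the time. Mutual defection is excluded, but so is the tit-for-tat payoff $(0.6,0.6)$.

## 2 Preliminaries

**Repeated Games.** There are $N\ge2$ players. Player $i$ has a finite action set $A_i$ with $|A_i|\ge2$ and a utility $u_i:A\to[0,1]$, where $A=\prod_iA_i$. (Utility is one minus the loss of Liu et al.) The action profile $a_t$ of each round is publicly observed. Histories are padded with a fixed fictitious past.

**Noise and Feasible Payoffs.** Fix $\gamma\in(0,1)$. Let $\Delta_i^\gamma$ be the set of distributions that give each action in $A_i$ probability at least $\gamma/|A_i|$. Equivalently, a player chooses an *intended* action, possibly at random, and with probability $\gamma$ it is replaced by a uniform action. Given the past, every action profile then has probability between

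$$p=\gamma^N/|A|\qquad\text{and}\qquad q=\prod_i\big(1-\gamma+\gamma/|A_i|\big)<1 .$$

Let $\bar u(b)$ be the expected utility vector when the profile $b$ is intended. Define

$$\mathcal F=\operatorname{conv}\{\bar u(b):b\in A\},\qquad w_i=\max_{\beta\in\Delta(A_i)}\min_{b_{-i}}\bar u_i(\beta,b_{-i})=\min_{z\in\Delta(A_{-i})}\max_{b_i}\bar u_i(b_i,z).$$

The feasible and individually rational set is $\mathcal F^*=\{v\in\mathcal F:v_i\ge w_i\text{ for all }i\}$.

**History and Strategy.** A strategy of memory $M$ is a map $A^M\to\Delta_i^\gamma$ applied to the last $M$ action profiles. These form a compact set $X_i^M$, and $X_i^M\subset X_i^{M+1}$. This is Condition 4 of Liu et al. with uniform exploration. For two strategies, or two profiles, $d(\sigma,\sigma')$ is the largest total variation distance between their action distributions at a common history.

A profile $\sigma$ of finite memory has a long-run average utility $U(\sigma)\in\mathcal F$. We write $B_i(\sigma_{-i})$ for the best long-run average that player $i$ can obtain against $\sigma_{-i}$, with no limit on its memory. Both are independent of the initial history and continuous for each fixed memory (Lemma B.1).

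**`RP-Regret`.** Player $i$ has memory $M_i$. Let $J_i(\pi_{1:T})$ be its expected total utility when the profile $\pi_t$ is used in round $t$. The `RP-Regret` of a sequence $\pi^i_{1:T}$ against $\pi^{-i}_{1:T}$ is

$$R^i_T=\max_{\hat\pi_{1:T}}J_i(\hat\pi_{1:T},\pi^{-i}_{1:T})-J_i(\pi^i_{1:T},\pi^{-i}_{1:T}).$$

The comparators take values in $X_i^{M_i}$ and satisfy $\sum_t d(\hat\pi_t,\hat\pi_{t-1})\le P_T$ for a given budget $P_T$.

## 3 The Outcomes of `RP-Regret` Minimization

### 3.1 Outcome Definition

For each player, fix a distribution $\rho_i$ on $\bigcup_MX_i^M$ that gives positive mass to every nonempty relatively open subset of every $X_i^M$. For example, draw $M\ge0$ geometrically and then draw uniformly from $X_i^M$.

The horizon $T$ is divided into blocks of length $L=L_T$, where $L_T\to\infty$. In each round, player $i$'s algorithm *proposes* a strategy $\pi_t^i\in X_i^{M_i}$, using the past in any way.

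Once the first proposals of a block are fixed, each player *experiments* with probability $\varepsilon\in[0,1)$. It then draws a strategy from $\rho_i(\cdot\mid X_i^{M_i})$ and uses it for the whole block. These coins and draws are independent of one another and of everything earlier. A player who does not experiment uses its proposals. We write $\tilde\pi^i_t$ for the strategy used.

**Definition 3.1 (Outcome).** A sequence of such processes, with $T\to\infty$, is a *no-regret process* if the following hold.

- **(a) Slow variation.** $\frac1T\sum_t\mathbb E\,d(\pi_t,\pi_{s(t)})\to0$, where $s(t)$ is the first round of the block containing $t$.
- **(b) No regret.** For every $i$ and every fixed $\tau\in X_i^{M_i}$,
$$\limsup_T\tfrac1T\,\mathbb E\big[J_i(\tau,\tilde\pi^{-i}_{1:T})-J_i(\pi^i_{1:T},\tilde\pi^{-i}_{1:T})\big]\le0 .$$

An *outcome* is a limit point of $\frac1T\mathbb E\sum_{t\le T}u(a_t)$ for a no-regret process. The set of outcomes is $\mathcal O_\varepsilon(M_1,\dots,M_N)$.

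Property (a) holds if proposals change only between blocks. It also follows from the sublinear variation condition of Liu et al. when $L_T=T^{o(1)}$. Property (b) holds whenever the proposals have sublinear expected `RP-Regret` against what the others actually use, for any budget $P_T\ge0$. Play need not converge.

For a random profile $\sigma$, let $\tilde\sigma$ denote the result of applying independent experiments to it.

**Proposition 3.2.** *For every outcome $x$ there is a random profile $\sigma\in\prod_iX_i^{M_i}$ such that $x=\mathbb E\,U(\tilde\sigma)$ and*

$$\mathbb E\,U_i(\sigma_i,\tilde\sigma_{-i})\ \ge\ \mathbb E\,U_i(\tau,\tilde\sigma_{-i})\qquad\text{for all }i\text{ and all }\tau\in X_i^{M_i}.\tag{1}$$

*In particular, $x\in\mathcal F$ and $x_i\ge w_i-\varepsilon$.*

*Conversely, suppose $\sigma$ is uniform on a finite list and satisfies (1). Then $\mathbb E\,U(\tilde\sigma)$ is an outcome. It is attained with $\mathbb E R_T^i\le o(T)$ whenever $L_T(1+P_T)=o(T)$.*

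The proof is in Appendix B.

### 3.2 When Is Selection Possible?

Selection needs experiments. If $\varepsilon=0$, repeating any Nash equilibrium of the one-shot game $\bar u$ satisfies (1), whatever the memories are. The next theorem shows that selection also needs a large memory gap.

**Theorem 3.3 (Folk Theorem).** *Let $c=\frac13\log(1/q)$. For every $\eta>0$ there is $M_0$ with the following property. Suppose*

$$\min_iM_i\ge M_0\qquad\text{and}\qquad\max_iM_i\le\exp\big(c\min_iM_i\big).$$

*Then every $v\in\mathcal F$ with $v_i\ge w_i+2N\varepsilon+\eta$ for all $i$ is within $N\varepsilon+\eta$ of an outcome, in the maximum norm.*

The proof is in Appendix C. It uses the second part of Proposition 3.2, so it also covers time-varying comparators. For equal long memories, any selection theorem must therefore use properties of the algorithms beyond Definition 3.1. Table 1 compares this with the results of the next section.

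| | No experiments | Rare experiments |
|---|---|---|
| $M_1\le M_2\le e^{cM_1}$ | all of $\mathcal F^*$ | all of $\mathcal F^*$ |
| $M_2\ge e^{(C+1)M_1}$ | contains every one-shot Nash payoff | one Pareto-efficient point |

*Table 1: Limiting outcome sets as $M_1\to\infty$, for the two-player games of Corollary 4.2. The constant $C$ is that of Theorem 4.1.*

## 4 Equilibrium Selection via `RP-Regret` Minimization

### 4.1 Two-Player General-Sum Games

Let $N=2$. We assume only that player 2 cannot guarantee its largest feasible payoff:

$$w_2<\max_{v\in\mathcal F}v_2.\tag{2}$$

This holds, for example, whenever $\bar u_2$ has a unique maximizer. Define

$$V_1=\max\{v_1:v\in\mathcal F,\ v_2\ge w_2\}.$$

The game has *common interests* if one profile is the unique maximizer of both $\bar u_1$ and $\bar u_2$.

**Theorem 4.1 (The Shorter Memory Wins).** *There is a constant $C$, depending only on $\gamma$ and the action sets, with the following property. For every game satisfying (2) and every $\eta\in(0,1]$, there are $M_0$ and $\Lambda$ such that, if $\varepsilon>0$,*

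$$M_1\ge M_0\qquad\text{and}\qquad M_2\ge\Lambda\,\varepsilon^{-2}e^{CM_1},$$

*then every $x\in\mathcal O_\varepsilon(M_1,M_2)$ satisfies*

$$x_1\ge V_1-2\varepsilon-\eta\qquad\text{and}\qquad x_2\ge w_2-\varepsilon .$$

*Consequently, no feasible payoff exceeds $x$ by more than $2\varepsilon+\eta$ in both coordinates. With common interests, one can take $M_0=0$.*

The maximizer $v^*$ defining $V_1$ is unique unless $\mathcal F$ has an edge on which $v_1$ is constant. When it is unique, it is Pareto efficient.

**Corollary 4.2 (Exponential Threshold).** *Suppose $v^*$ is unique and some $v\in\mathcal F$ has $v_1>w_1$ and $v_2>w_2$. Fix $\eta>0$. For every small enough $\varepsilon>0$, and then every large enough $M_1$, the set $\mathcal O_\varepsilon(M_1,M_2)$ is within Hausdorff distance $\eta$ of*

$$\mathcal F^*\quad\text{if }M_1\le M_2\le e^{cM_1},\qquad\qquad\{v^*\}\quad\text{if }M_2\ge e^{(C+1)M_1}.$$

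Two lemmas supply the comparators used in the proof. The first holds for any number of players.

**Lemma 4.3 (Universal Responder).** *There is $C$, depending only on $\gamma$ and the action sets, with the following property. For every player $i$, every $M\ge1$ and every $\delta\in(0,1]$, some strategy $\tau^\circ$ of memory at most $e^{CM}/\delta^2$ satisfies*

$$U_i(\tau^\circ,\sigma_{-i})\ge B_i(\sigma_{-i})-\delta\qquad\text{for every }\sigma_{-i}\text{ of memory }M.$$

**Lemma 4.4 (An Open Set of Commitments).** *Assume (2). For every $\eta>0$ there are $g\in(0,1]$, $M_0$ and a nonempty relatively open set $G\subset X_1^{M_0}$ such that*

$$U_1(\xi,\tau)\ \ge\ V_1-\eta-\frac{B_2(\xi)-U_2(\xi,\tau)}{g}$$

*for all $\xi\in G$ and all finite-memory strategies $\tau$. With common interests, one can take $M_0=0$.*

The learners need not know these strategies. It is enough that they belong to the comparator classes. All proofs for this subsection are in Appendix D.

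### 4.2 Team Games with Many Players

Suppose all players have the same utility, so that we may treat $u$, $\bar u$, $U$ and outcomes as scalars. Such games can have strict equilibria that are arbitrarily far from optimal.

**Theorem 4.5 (Teams Reach the Optimum).** *Fix $\varepsilon,\eta\in(0,1)$. Suppose that, for each $k=1,\dots,N$, the memory $M_k$ is large enough given $M_1,\dots,M_{k-1}$. Then every outcome is at least $\max_b\bar u(b)-N\varepsilon-\eta$.*

The proof, in Appendix E, is an induction from the longest memory to the shortest.

## 5 Reaching the Selected Outcome

The hypotheses above can be met by players who see only the actions and their own utilities.

**Proposition 5.1.** *Fix any memories and any $\varepsilon\in[0,1)$. If each player runs Exp3 on a suitable finite subset of $X_i^{M_i}$, with one step per block, the result is a no-regret process. In particular, outcomes always exist.*

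The memory gap can arise without coordination. Given $R$, set $m_1=R$ and $m_{j+1}=2^{m_j^2}$. Consider the rule that draws its memory uniformly from $\{m_1,\dots,m_R\}$ and then runs this algorithm.

**Corollary 5.2 (Efficient Self-Play).** *Suppose $N=2$ and neither player can guarantee its largest feasible payoff. Fix $\varepsilon,\eta\in(0,1)$ and let $R$ be large enough. If both players use the rule independently, then with probability at least $1-1/R$ over the memory draws, no feasible payoff exceeds a resulting outcome by more than $2\varepsilon+\eta$ in both coordinates.*

Both proofs are in Appendix F.

## 6 Conclusion

With rare experiments, `RP-Regret` minimization selects an efficient outcome when one player's memory is exponentially longer than the other's. The gains go to the player who remembers less. With comparable long memories, the regret guarantee selects nothing beyond individual rationality.

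Our results take $T\to\infty$ with the memories fixed, and they give no practical convergence rate. They also do not analyze the linearized dynamics simulated by Liu et al. It remains open to find the constant in the exponential threshold, to treat general-sum games with three or more separated memories, and to decide what particular algorithms select when memories are equal.

---

# Supplementary Materials

## A Detailed Related Work

**Bounded Rationality.** The closest idea is due to Gilboa and Samet (1989). They show that an unbounded player has a dominant strategy against connected automata, and that the automaton player can sometimes exploit this. Lemma 4.3 is a finite-memory, quantitative version of their dominant strategy. Theorem 4.1 shows that the exploitation is forced on learners who need not use that strategy or reach any equilibrium.

Aumann and Sorin (1989) obtain efficiency in common-interest games from bounded-recall perturbations, for pure equilibria. Exponential complexity gaps appear in the work of Lehrer (1988) and Ben-Porath (1993) on values and Nash equilibria of repeated games.

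**Reputation.** Imitating a commitment type is the argument of Fudenberg and Levine (1989). Bounds of the form $V_1$ were obtained by Aoyagi (1996), Celentani et al. (1996) and Evans and Thomas (1997), in equilibrium and with unequal patience. Our players evaluate time identically and hold no beliefs. Theorem 3.3 shows that commitment types alone do not give reputation effects for such players.

The strategy in Lemma 4.4 combines statistical review (Radner, 1985) with the enforcement of a linear payoff relation (Press and Dyson, 2012).

**Learning.** Marden et al. (2014) and Jindani (2022) obtain efficiency from specific perturbed learning rules. Wang and Wu (2026) study the stochastically stable equilibria of a specific rule with finite recall. Ashkenazi-Golan et al. (2024) prove a folk theorem through local convergence of Q-learning and gradient methods. Deng et al. (2019) give Stackelberg guarantees to an optimizer who plans against a learner. In Theorem 4.1, both players are learners.

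**Shared Random Functions.** Halpern et al. (2014) use pseudorandom functions to correlate punishments against computationally bounded deviators. We use a truly random function against memory-bounded ones. The moment method in Lemma C.1 follows the multi-instance technique for random oracles with advice (Impagliazzo and Kabanets, 2010; Chung et al., 2020).

## B Long-Run Averages and Proof of Proposition 3.2

### B.1 A Lemma on Average Rewards

The following facts are of a standard type (Puterman, 1994). We prove them to track the dependence on the memory.

Fix $M\ge1$ and a reward $r:A\to[0,1]$. Call some set of players *free*, possibly the empty set, and let the others follow a profile $\sigma$ of memory $M$. For $h\in A^M$, let $h\oplus a$ be the result of appending $a$ and dropping the oldest entry. For $\psi:A^M\to\mathbb R$, put

$$Q^\sigma_\psi(h,\alpha)=\mathbb E_{a\sim\alpha\times\sigma(h)}\big[r(a)+\psi(h\oplus a)\big],\qquad(\Gamma\psi)(h)=\max_\alpha Q^\sigma_\psi(h,\alpha).$$

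Here $\alpha$ ranges over the product of the free players' sets $\Delta_i^\gamma$. Write $\operatorname{sp}(\psi)=\max\psi-\min\psi$ and $H=M\gamma^{-NM}$.

**Lemma B.1.**

1. *There are a number $B$ and a function $\psi$ with $\Gamma\psi=\psi+B$ and $\operatorname{sp}(\psi)\le H$.*
2. *Let $\ell(h,\alpha)=(\Gamma\psi)(h)-Q^\sigma_\psi(h,\alpha)\ge0$, and let $h_t$ be the $M$ profiles preceding round $t$. However the free players choose $\alpha_t$,*
$$\Big|\mathbb E\sum_{t\le n}r(a_t)-nB+\mathbb E\sum_{t\le n}\ell(h_t,\alpha_t)\Big|\le H .$$
*Hence $B$ is their optimal long-run average, and strategies of memory $M$ attain it.*
3. *Let $(B',\psi')$ correspond to another profile $\sigma'$ of memory $M$. Then $|B-B'|\le(1+H)\,d(\sigma,\sigma')$. Moreover, every maximizer $\alpha$ of $Q^{\sigma'}_{\psi'}(h,\cdot)$ satisfies $\ell(h,\alpha)\le2(1+H)^2d(\sigma,\sigma')$.*

*Proof.* Let $\theta=\gamma^{NM}=(p|A|)^M$. From any state and under any choices, the law of the state $M$ rounds later is at least $\theta$ times the uniform law. The difference $\Gamma^M\psi_1-\Gamma^M\psi_2$ lies, at each state, between two expectations of $\psi_1-\psi_2$ under such laws. Therefore

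$$\operatorname{sp}(\Gamma^M\psi_1-\Gamma^M\psi_2)\le(1-\theta)\operatorname{sp}(\psi_1-\psi_2).$$

So $\Gamma^M$ has a unique fixed point $\psi$ modulo constants, and by uniqueness $\Gamma$ fixes it too. Since $\operatorname{sp}(\Gamma^M0)\le M$, we have $\operatorname{sp}(\psi)\le M+(1-\theta)\operatorname{sp}(\psi)$. This proves part 1.

Part 2 follows by summing the identity

$$\mathbb E\big[r(a_t)+\psi(h_{t+1})\mid\text{past}\big]=B+\psi(h_t)-\ell(h_t,\alpha_t).$$

For part 3, let $e=(1+H)d(\sigma,\sigma')$. Then $|Q^\sigma_{\psi'}-Q^{\sigma'}_{\psi'}|\le e$, and induction gives $\|\Gamma^n\psi'-\psi'-nB'\|_\infty\le ne$. Dividing by $n$ and letting $n\to\infty$ gives $|B-B'|\le e$. Taking $n=M$ gives

$$\operatorname{sp}(\psi-\psi')\le(1-\theta)\operatorname{sp}(\psi-\psi')+2Me,$$

so $\operatorname{sp}(\psi-\psi')\le2He$. Thus $Q^\sigma_\psi-Q^{\sigma'}_{\psi'}$ takes values in an interval of length $2(1+H)e$, which proves the last claim. ∎

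We also use a variant of part 2 with no free players. Suppose that during $L$ rounds the profiles $\pi_t$, of memory $M$, are used in place of $\sigma$. They may be fixed in advance or adapted to the past. The one-round identity then has error at most $(1+H)d(\pi_t,\sigma)$, so

$$\Big|\mathbb E\sum_{t\le L}u_i(a_t)-L\,U_i(\sigma)\Big|\le H+(1+H)\sum_{t\le L}\mathbb E\,d(\pi_t,\sigma).\tag{3}$$

### B.2 Proof of Proposition 3.2

Let $\sigma$ be the proposed profile in the first round of a uniformly random block. The profile used in that round is $\tilde\sigma$. Apply (3) in each block, with $M=\max\{1,M_1,\dots,M_N\}$. By property (a) and $L_T\to\infty$, the quantities

$$\tfrac1T\mathbb E\sum_tu(a_t),\qquad\tfrac1T\mathbb E J_i(\pi^i_{1:T},\tilde\pi^{-i}_{1:T}),\qquad\tfrac1T\mathbb E J_i(\tau,\tilde\pi^{-i}_{1:T})$$

differ by $o(1)$ from $\mathbb EU(\tilde\sigma)$, $\mathbb EU_i(\sigma_i,\tilde\sigma_{-i})$ and $\mathbb EU_i(\tau,\tilde\sigma_{-i})$, respectively. The strategy spaces are compact and $U$ is continuous. Passing to a subsequence along which the law of $\sigma$ converges weakly gives (1) and $x=\mathbb EU(\tilde\sigma)\in\mathcal F$.

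Now let $\tau$ in (1) be a memoryless maximin strategy. Then $x_i\ge\mathbb EU_i(\sigma_i,\tilde\sigma_{-i})-\varepsilon\ge w_i-\varepsilon$.

For the converse, let the list have $n$ profiles. The players cycle through it, proposing one profile per block. Property (a) holds, and by (3) the average utility tends to $\mathbb EU(\tilde\sigma)$.

Choose $k=k_T\to\infty$ with $kL(1+P_T)=o(T)$, and group the blocks into epochs of $k$ cycles. An incomplete last epoch contributes $o(T)$. The distance from a comparator to its value at the start of the current epoch, summed over all rounds, is at most $nkLP_T=o(T)$. Hence (3) gives

$$R_T^i\le o(T)+L\sum_{\text{epochs}}\ \max_{\tau\in X_i^{M_i}}\ \sum_{\text{blocks in the epoch}}\big[U_i(\tau,\tilde\pi^{-i})-U_i(\pi^i,\tilde\pi^{-i})\big].$$

For fixed $\tau$, the $k$ cycles of an epoch contribute i.i.d. bounded terms, whose mean is nonpositive by (1). The law of large numbers holds uniformly in $\tau$, by compactness and uniform continuity. So each maximum has expectation at most $o(k)$, and $\mathbb ER^i_T\le o(T)$. ∎

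## C Proof of Theorem 3.3

### C.1 Random Keys

Fix $m\ge1$, $\bar M\ge2m$, and a distribution $\lambda$ on a finite set $Y$. A *key* is a map $K:A^m\to Y$. A *random key* has independent values with law $\lambda$. The *label* of round $t$ is

$$y_t=K(a_{t-m},\dots,a_{t-1}).$$

A *rule* for player $i$ maps the last $\bar M$ action profiles and the labels $y_{t-m},\dots,y_t$ to $\Delta_i^\gamma$. A rule and a key together define a strategy of memory $\bar M$. If the rule reads only the last $m$ action profiles and these labels, the strategy has memory $2m$.

An *ideal run* of a profile of rules starts from arbitrary past actions and labels and lasts for rounds $1,\dots,m+1$. In each of these rounds the label is drawn from $\lambda$, independently of the past.

**Lemma C.1.** *Fix a profile of rules and $r:A\to[0,1]$. Suppose $\mathbb E\,r(a_{m+1})\le\omega$ in every ideal run. Then the long-run average of $r$, averaged over a random key, is at most $\omega+\zeta(m,\bar M)$, where*

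$$\zeta(m,\bar M)=8m^3\bar Mq^m+|A|^{1/m}-1 .$$

*Proof.* For $h\in A^{\bar M}$, let $f_h(K)$ be the expectation of $r(a_{2m+1})$ when play starts from $h$ with key $K$. The long-run average is the mean of $f_h(K)$ under the stationary law of $h$. It is therefore at most $\max_hf_h(K)$.

Fix $h$ and let $n=m\bar M$. Run $n$ copies of this play one after another, with the same random key and otherwise independently. Reveal each value of the key when it is first queried. Each copy makes at most $3m+1$ queries, for the labels of rounds $1-m,\dots,2m+1$.

Condition on the earlier copies. Say that the current copy has a *collision* if its query for some round $s\in\{m+1,\dots,2m+1\}$ repeats an earlier query. The query for round $s$ consists of $m$ profiles generated within the current copy. It equals a given query of an earlier copy with probability at most $q^m$. It equals the query for a round $s'<s$ of the same copy only if

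$$a_t=a_{t-(s-s')}\qquad\text{for }t=s-m,\dots,s-1 .$$

Each of these equalities has probability at most $q$ given the past, so this event also has probability at most $q^m$. A collision thus has probability at most $(m+1)\,n(3m+1)\,q^m\le8m^3\bar Mq^m$.

Until a collision occurs, the last $m+1$ rounds can be coupled with an ideal run. Hence the final reward of each copy has conditional expectation at most $\omega'=\omega+8m^3\bar Mq^m$, given the earlier copies.

The copies are independent given $K$. So $\mathbb E_Kf_h(K)^n$ is the expected product of their final rewards, which is at most $(\omega')^n$. By Jensen's inequality,

$$\mathbb E_K\max_hf_h(K)\le\Big(\sum_h\mathbb E_Kf_h(K)^n\Big)^{1/n}\le|A|^{1/m}\omega' .$$

If $\omega'\le1$, this is at most $\omega+\zeta(m,\bar M)$. If $\omega'>1$, the claim is trivial. ∎

### C.2 The Construction

Let $m=\lfloor\frac12\min_iM_i\rfloor$, $\bar M=\max_iM_i$ and $\kappa=m^{-1/4}$. The hypothesis gives $\bar M\le q^{-(2m+1)/3}$. So $\zeta(m,\bar M)\to0$ as $m\to\infty$, uniformly over the allowed memories.

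A label has the following independent components:

- a test bit $e$, equal to $1$ with probability $\kappa$;
- a uniform challenge $\chi\in A$;
- a target $b\in A$ with $\mathbb E\,\bar u(b)=v$;
- for each $j$, a punishment $z^j\in A_{-j}$, whose law attains the minimum defining $w_j$.

Player $j$ *passes* in round $t$ if

$$\sum_{s=t-m}^{t-1}e_s\Big(\mathbf 1\{a_{s,j}=\chi_{s,j}\}-\frac1{|A_j|}\Big)\ \ge\ \frac{\kappa(1-\gamma)m}4 .$$

Player $i$ uses the following rule.

- If $e_t=1$, it intends $\chi_{t,i}$.
- If $e_t=0$ and exactly one player $j$ fails to pass, with $j\ne i$, it intends $z^j_{t,i}$.
- Otherwise it intends $b_{t,i}$.

With key $K$, these rules give a profile $\sigma^K$ of memory $2m\le\min_iM_i$.

Consider an ideal run. If $j$ follows its rule, each summand in its test has conditional mean $\kappa(1-\gamma)(1-1/|A_j|)\ge\kappa(1-\gamma)/2$. Suppose instead that $j$ uses a fixed $\tau\in X_j^{\bar M}$, which is a rule that ignores labels. Its action is then independent of the current label given the past, so each summand has conditional mean zero. In either case, Chebyshev's inequality for martingales shows that the test in round $m+1$ misclassifies $j$ with probability at most $16(1-\gamma)^{-2}m^{-1/2}$.

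Let $\beta_0=\kappa+16N(1-\gamma)^{-2}m^{-1/2}$. If all players follow their rules, then $\|\mathbb Eu(a_{m+1})-v\|_\infty\le\beta_0$. If $j$ alone uses $\tau$, then $\mathbb Eu_j(a_{m+1})\le w_j+\beta_0$, because the punishment is independent of $j$'s action.

Put $\beta=\beta_0+\zeta(m,\bar M)$ and apply Lemma C.1 to the rewards $u_j$ and $1-u_j$. Then replace the law of $K$ by a law with rational probabilities, within total variation $\beta$. This gives a profile $\sigma$, uniform on a finite list, such that

$$\|\mathbb EU(\sigma)-v\|_\infty\le2\beta,\qquad\mathbb EU_j(\tau,\sigma_{-j})\le w_j+2\beta\quad\text{for all }j\text{ and }\tau\in X_j^{M_j}.$$

Experiments change each of these expectations by at most $N\varepsilon$. Choose $M_0$ so large that $4\beta\le\eta$. Since $v_j\ge w_j+2N\varepsilon+\eta$, inequality (1) holds. By Proposition 3.2, $\mathbb EU(\tilde\sigma)$ is an outcome, and it is within $N\varepsilon+\eta$ of $v$. ∎

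## D Proofs for Two-Player Games

### D.1 Proof of Lemma 4.3

The strategy $\tau^\circ$ has memory $k(M+1)$, with $k$ chosen below. In each round it does the following.

1. It splits its window into $k$ segments $(h^j,a^j)\in A^M\times A$.
2. For each $h\in A^M$, it computes $n_h=|\{j:h^j=h\}|$ and the empirical law $\hat\sigma(h)$ of $a^j_{-i}$ over those $j$. This law is arbitrary if $n_h=0$.
3. It finds a profile $\sigma'$ of the other players, of memory $M$, that minimizes $d(\sigma',\hat\sigma)$.
4. It plays a maximizer of $Q^{\sigma'}_{\psi'}(h_t,\cdot)$ from Lemma B.1, with $i$ the only free player and $r=u_i$.

Suppose the others follow $\sigma=\sigma_{-i}$, and consider a round $t>k(M+1)$. Given everything before segment $j$, we have $h^j=h$ with probability at least $p^M$. So $n_h$ stochastically dominates a binomial variable with parameters $k$ and $p^M$. By Chebyshev's inequality,

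$$\Pr\big(n_h<kp^M/2\big)\le4/(kp^M).$$

For $b\in A_{-i}$, the quantity

$$Z_{h,b}=\sum_j\mathbf 1\{h^j=h\}\big(\mathbf 1\{a^j_{-i}=b\}-\sigma(b\mid h)\big)$$

is a sum of $k$ martingale differences bounded by one. Hence $\mathbb E|Z_{h,b}|\le\sqrt k$. When $n_h\ge kp^M/2$, the total variation error at $h$ is at most $\sum_b|Z_{h,b}|/(kp^M)$. Summing over $h$ and using $|A|\ge4$,

$$\mathbb E\,d(\hat\sigma,\sigma)\le|A|^M\,\frac{4+|A|\sqrt k}{kp^M}\le\frac{2|A|^{M+1}}{p^M\sqrt k}.$$

Since $d(\sigma',\sigma)\le2d(\hat\sigma,\sigma)$, part 3 of Lemma B.1 gives

$$\mathbb E\,\ell(h_t,\alpha_t)\le\frac{8(1+H)^2|A|^{M+1}}{p^M\sqrt k}.$$

By part 2, the same quantity bounds $B_i(\sigma)-U_i(\tau^\circ,\sigma)$. Take the least $k$ that makes it at most $\delta$. As $H=M\gamma^{-NM}$, we have $k(M+1)\le e^{CM}/\delta^2$ for a suitable $C$. ∎

### D.2 Proof of Lemma 4.4

By (2) and convexity, there is $v\in\mathcal F$ with $v_1\ge V_1-\eta/2$ and $g:=v_2-w_2>0$. Define

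$$\varphi(a)=\big(u_2(a)-v_2\big)-g\big(u_1(a)-v_1\big),\qquad\text{so that }|\varphi|\le2 .$$

Let $\Phi(\xi)$ be the largest long-run average of $\varphi$ that player 2 can obtain against $\xi$. Set

$$G=\big\{\xi\in X_1^{M_0}:\ \Phi(\xi)<g\eta/4,\ \ B_2(\xi)>v_2-g\eta/4\big\}.$$

This set is relatively open by Lemma B.1, applied to $u_2$ and to a rescaling of $\varphi$. For $\xi\in G$ and any $\tau$,

$$g\big(U_1(\xi,\tau)-v_1\big)\ \ge\ U_2(\xi,\tau)-v_2-\Phi(\xi)\ \ge\ U_2(\xi,\tau)-B_2(\xi)-g\eta/2 .$$

This gives the required inequality. It remains to show that $G$ is nonempty for some $M_0$.

**The strategy.** Use labels in $Y=A$, with a law $\lambda$ satisfying $\mathbb E_\lambda\bar u=v$. Let $z\in\Delta(A_1)$ hold player 2 to $w_2$. Whenever player 1's intended action is drawn from $z$, the conditional mean of $\varphi$ is at most $-g+gv_1\le0$. Define

$$Z_t=\max_{1\le l\le m}\ \sum_{s=t-l}^{t-1}\varphi(a_s).$$

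Player 1 intends $y_{t,1}$ if $Z_t\le m^{2/3}$, and otherwise draws its intended action from $z$. With key $K$, this is a strategy $\xi^K\in X_1^{2m}$.

In both steps below, $W_t=\sum_{s=1}^t\big(\varphi(a_s)-\mathbb E[\varphi(a_s)\mid\text{past}]\big)$. Doob's inequality gives $\mathbb E\max_{t\le m}|W_t|\le4\sqrt m$.

**Bounding $\Phi$.** Fix any key, any behavior of player 2, and any $m$ consecutive rounds, numbered $1,\dots,m$. Let $s$ be the last of them with $Z_s\le m^{2/3}$, and let $s=0$ if there is none. The rounds up to $s$ contribute at most $m^{2/3}+2$ to $\sum_t\varphi(a_t)$. In all later rounds player 1 uses $z$, so they contribute at most $W_m-W_s\le2\max_t|W_t|$. Therefore, for every $K$,

$$\Phi(\xi^K)\le\big(m^{2/3}+2+8\sqrt m\big)/m .$$

**Bounding $B_2$.** Let player 2 always intend $y_{t,2}$, and consider an ideal run. Given the earlier rounds, the mean of $\varphi(a_t)$ is zero if $Z_t\le m^{2/3}$, and nonpositive otherwise. Thus $Z_{m+1}\le2\max_{t\le m}|W_t|$, and Markov's inequality gives $\Pr(Z_{m+1}>m^{2/3})\le8m^{-1/6}$. It follows that $\mathbb Eu_2(a_{m+1})\ge v_2-8m^{-1/6}$. By Lemma C.1 with $r=1-u_2$, some key satisfies

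$$B_2(\xi^K)\ge v_2-8m^{-1/6}-\zeta(m,2m).$$

For large $m$ and $M_0=2m$, this strategy belongs to $G$.

**Common interests.** Let $b^*$ be the common maximizer. Define $\varphi$ and $G$ as above, but with

$$v=\bar u(b^*),\qquad g=\min_{b\ne b^*}\big(v_2-\bar u_2(b)\big),\qquad M_0=0 .$$

Let $\xi$ always intend $b_1^*$. The mean of $\varphi$ is zero if player 2 intends $b_2^*$, and at most $-g+g=0$ otherwise. So $\Phi(\xi)=0$ and $B_2(\xi)=v_2$, and hence $\xi\in G$. ∎

### D.3 Proof of Theorem 4.1

Take $g$, $M_0$ and $G$ from Lemma 4.4, with $\eta/2$ in place of $\eta$. Then $\rho_1(G)>0$. With $C$ from Lemma 4.3, set

$$\delta=\tfrac12\,\eta\,\varepsilon\,g\,\rho_1(G),\qquad\Lambda=4e^C\big(\eta\,g\,\rho_1(G)\big)^{-2}.$$

Apply Lemma 4.3 to player 2 with $M=\max\{M_1,1\}$. By the hypothesis on $M_2$, the resulting $\tau^\circ$ belongs to $X_2^{M_2}$.

Let $x$ be an outcome and let $\sigma$ be given by Proposition 3.2. Write $D(\xi,\tau)=B_2(\xi)-U_2(\xi,\tau)\ge0$. Player 2's inequality (1), with comparator $\tau^\circ$, gives

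$$\mathbb E\,D(\tilde\sigma_1,\sigma_2)\le\mathbb E\,D(\tilde\sigma_1,\tau^\circ)\le\delta .$$

With probability at least $\varepsilon\rho_1(G)$, and independently of $\sigma$, player 1 experiments with a strategy in $G$. Let $\xi\sim\rho_1(\cdot\mid G)$ be independent of everything else. Because $D$ is nonnegative,

$$\mathbb E\,D(\xi,\sigma_2)\le\frac{\delta}{\varepsilon\rho_1(G)}=\frac{g\eta}2 .$$

Lemma 4.4 now gives $\mathbb EU_1(\xi,\sigma_2)\ge V_1-\eta$. Average player 1's inequality (1) over the comparator $\xi$. Each player experiments with probability $\varepsilon$, so

$$x_1\ \ge\ \mathbb EU_1(\sigma_1,\tilde\sigma_2)-\varepsilon\ \ge\ \mathbb EU_1(\xi,\tilde\sigma_2)-\varepsilon\ \ge\ \mathbb EU_1(\xi,\sigma_2)-2\varepsilon\ \ge\ V_1-2\varepsilon-\eta .$$

The bound on $x_2$ is part of Proposition 3.2. Finally, if $v\in\mathcal F$ and $v_2\ge x_2+\varepsilon$, then $v_2\ge w_2$, and so $v_1\le V_1\le x_1+2\varepsilon+\eta$. ∎

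### D.4 Proof of Corollary 4.2

All outcomes lie in $\{x\in\mathcal F:x_i\ge w_i-\varepsilon\text{ for all }i\}$. These compact sets decrease to $\mathcal F^*$ as $\varepsilon\to0$. Conversely, mixing with a fixed strictly individually rational point moves every point of $\mathcal F^*$ by an arbitrarily small amount and gives it a uniform positive margin over $w$. Theorem 3.3 then proves the first case.

In the second case, $e^{(C+1)M_1}\ge\Lambda\varepsilon^{-2}e^{CM_1}$ for large $M_1$, so Theorem 4.1 applies. The compact sets $\{x\in\mathcal F:x_1\ge V_1-s,\ x_2\ge w_2-s\}$ decrease to $\{v^*\}$ as $s\to0$. Outcomes exist by Proposition 5.1. ∎

## E Proof of Theorem 4.5

For a finite-memory profile $\sigma_S$ of a set $S$ of players, let $W(\sigma_S)$ be the optimal long-run average when all other players are free. Thus $W(\sigma_S)\ge U(\sigma)$ for every finite-memory extension $\sigma$, and $W(\emptyset)=\max_b\bar u(b)$.

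**Choosing the memories.** Put $\delta_1=\eta/4$. Given $\delta_k$ and $M_1,\dots,M_{k-1}$, choose $m_k\ge\max\{1,M_1,\dots,M_{k-1}\}$ such that $\rho_j(X_j^{m_k})\ge1-\delta_k/N$ for all $j$. Whatever the later memories are, all experiments then have memory $m_k$ except with probability $\delta_k$. Define

$$G_k=\big\{\tau\in X_k^{m_k'}:\ U(\tau,\sigma_{-k})>B_k(\sigma_{-k})-\delta_k\text{ for all }\sigma_{-k}\text{ of memory }m_k\big\}.$$

By Lemma 4.3, we can choose $m_k'$ so that $G_k$ is nonempty. It is relatively open by continuity and compactness. We require $M_k\ge m_k'$, and set

$$p_k=\varepsilon\rho_k(G_k)>0,\qquad\delta_{k+1}=p_k\delta_k/4 .$$

If $k\notin S$, $\sigma_S$ has memory $m_k$, and $\tau\in G_k$, then

$$W(\sigma_S,\tau)\ge W(\sigma_S)-\delta_k.\tag{4}$$

To see this, use Lemma B.1 to extend $\sigma_S$ to a profile $\sigma$ of memory $m_k$ with $U(\sigma)=W(\sigma_S)$. Then $W(\sigma_S,\tau)\ge U(\tau,\sigma_{-k})\ge B_k(\sigma_{-k})-\delta_k\ge U(\sigma)-\delta_k$.

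**The induction.** Let $x$ be an outcome, with $\sigma$ as in Proposition 3.2. Let $Z$ be the set of players who experiment. For $0\le k\le N$, put

$$S_k=\{1,\dots,k\}\cup Z,\qquad W_k=W(\tilde\sigma_{S_k}),\qquad D_k=\mathbb E\big[W_k-U(\tilde\sigma)\big].$$

The integrand is nonnegative, and $D_N=0$.

Fix $k\ge1$. Let $E$ be the event that player $k$ experiments with a strategy in $G_k$, so $\Pr(E)\ge p_k$. Let $W'=W(\tilde\sigma_{S_k\setminus\{k\}})$, which is independent of player $k$'s coin and draw. Then

$$\mathbb E[U(\tilde\sigma)\mid k\notin Z]\ \ge\ \mathbb E[U(\tilde\sigma)\mid E]\ \ge\ \mathbb E[W_k\mid E]-\frac{D_k}{p_k}\ \ge\ \mathbb EW'-2\delta_k-\frac{D_k}{p_k}.$$

The first inequality is (1), averaged over comparators in $G_k$. The second uses nonnegativity of the integrand. The third uses (4) and the choice of $m_k$.

We have $W_{k-1}=W'$ when $k\notin Z$, and $W_{k-1}=W_k$ when $k\in Z$. Hence

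$$D_{k-1}\le D_k+2\delta_k+D_k/p_k\le2\delta_k+2D_k/p_k .$$

So $D_k\le4\delta_{k+1}$ implies $D_{k-1}\le4\delta_k$, and downward induction gives $D_0\le\eta$. Finally, $Z=\emptyset$ with probability at least $1-N\varepsilon$. Therefore

$$x=\mathbb EW_0-D_0\ge\max_b\bar u(b)-N\varepsilon-\eta .\qquad∎$$

## F Proofs for Section 5

We use the following guarantee for Exp3 (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). Suppose there are $n$ arms and $S$ steps, with losses in $[0,1]$. Each loss vector may depend on the past, but not on the arm drawn at the current step. Then the expected total loss of Exp3 exceeds that of any fixed arm by at most $\sqrt{2Sn\log n}$.

**Proof of Proposition 5.1.** Take $T=L^2$, so there are $L$ blocks. The arms of player $i$ form a net of $X_i^{M_i}$. Its mesh tends to zero slowly enough that its size satisfies $n\log n=o(L)$. The player proposes the drawn arm throughout the block, so property (a) holds.

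If the player experiments, give every arm loss zero. Otherwise, give arm $\tau$ one minus the average utility it would earn in the block, holding fixed the initial history, the other players' strategies and the random seeds of the actions. This loss vector does not depend on the drawn arm, and the player observes the loss of that arm.

By (3), the expected block utility of $\tau$ is within $H/L$ of $U_i(\tau,\tilde\pi^{-i})$. The player's experiment coin is independent of its proposal and of the others' strategies. So, for every arm $\tau$,

$$\frac{1-\varepsilon}{L}\sum_{\text{blocks}}\mathbb E\big[U_i(\tau,\tilde\pi^{-i})-U_i(\pi^i,\tilde\pi^{-i})\big]\le\sqrt{\frac{2n\log n}{L}}+\frac{2H}L\longrightarrow0 .$$

Uniform continuity of $U_i$ extends this limit bound to all $\tau\in X_i^{M_i}$. Another application of (3) gives property (b). ∎

**Proof of Corollary 5.2.** The two memories differ with probability $1-1/R$. In that case the smaller one is some $m\ge R$, and the larger is at least $2^{m^2}$. For large $R$, we have $m\ge M_0$ and $2^{m^2}\ge\Lambda\varepsilon^{-2}e^{Cm}$, for either ordering of the players. Theorem 4.1 applies conditionally on the draws. ∎
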